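# One More Trajectory: Optimal Adaptation in Networked Systems from a Constant Number of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a network of $n$ agents is trained on $M$ source domains and must adapt to a new domain from $T$ trajectories. We study how large $M$ must be to compete with the best adaptation rule that knows the domain distribution. With equal trajectory budgets, $\Omega(n)$ source domains are necessary on every connected network. With **one** additional trajectory, a number **independent of $n$** suffices on every bounded-degree network. This holds for every $T$ and every accuracy, when the domain factors come from an unknown latent Markov random field and each agent has its own unknown mechanism. No faithfulness, identifiability, mixing or weak-coupling condition is needed. For arbitrary domain distributions, the same holds against any class of $e^{O(n)}$ adaptation rules. On grids and planar networks, the learner can be decentralized and run in linear time. Finally, in a model with labeled source domains, inspecting a small fraction of agents suffices to compete with all centralized adaptive procedures.

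## 1 Introduction

Controllers for traffic, power and wireless networks must handle many agents, and they must work under conditions that differ from those seen in training. Liang, Shi, Zhang, Huang and Du [1] asked whether multi-agent reinforcement learning (MARL) can provably do both. Their algorithm, GSAC, trains on $M$ source domains, collects a few trajectories in a target domain, and deploys a localized policy.

Their analysis leaves two gaps. The adapted policy is compared with the trained policy, for which only approximate stationarity is known. Also, the generalization term is of order $d^\theta/\sqrt M$, where the parameter dimension $d^\theta$ grows with the network. This leads to the following question.

> *How many source domains are needed to adapt as well as a controller that knows the domain distribution, and must this number grow with the network?*

The answer depends on whether the learner is allowed a little more information about the target than the benchmark. Our contributions are as follows.

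- **Robustness to an inaccurate model.** A model whose Kullback–Leibler error is a small constant *per agent* gives near-optimal adaptation once one extra trajectory is available (Theorem 1). Such a model can be almost singular to the truth.
- **Constantly many source domains.** With $T+1$ target trajectories and $M$ independent of $n$, a learner matches the Bayes-optimal $T$-trajectory rule (Theorem 3, the main result). There is a distribution-free version (Theorem 2), and the guarantee survives sparse mechanism shifts (Corollary 1).
- **Decentralization and a stronger benchmark.** On grid-like networks, a block-local learner also learns how to explore (Theorem 4). With sparse inspections, a learner competes with every centralized procedure, using a number of source domains polynomial in the accuracy (Theorem 5).
- **Necessity.** Without the extra information, $\Omega(n)$ source domains are required (Theorem 6). This is tight up to a logarithm.

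Throughout, "constant" means independent of $n$. The constants in Theorems 2 and 3 are exponential in the size of a local space-time neighborhood, much as the critic tables of [1, 2] are exponential in a spatial one. The constants in Theorem 4 are larger still. Only Theorem 4 bounds computation.

### 1.1 Related works

**Networked MARL with guarantees.** Qu, Wierman and Li [2] used the finite speed of influence to obtain scalable convergence to stationary points. Zhang et al. [3] proved global convergence for an entropy-regularized objective under a condition on interaction strength. Recent work refines the locality conditions [4] and treats continuous spaces [5]. These papers study one fixed environment. GSAC [1] adds the latent domain factors of AdaRL [6].

**Domain generalization and meta-learning.** Simchowitz et al. [7] bound the cost of a misspecified prior by its total variation error. Tamar et al. [8] and Rimon et al. [9] bound the number of training tasks needed for Bayes-optimal behavior. Applied to a network as one large system, these bounds grow with $n$. Theorem 6 shows that such growth is unavoidable at equal budgets.

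**Techniques.** Several ingredients are borrowed.

- Conditioning on a random number of random sites comes from the pinning lemma [10, 11]. El Alaoui and Montanari [12] used vanishing side information to show that local estimation is near-optimal on amenable graphs, which is the closest precedent for Theorem 4. Here the pins are windows of an ordinary trajectory, and their purpose is to repair a wrong model.
- We learn the model by progressive mixtures [13].
- Theorem 2 uses exponential weights [14]. It treats the target as one more training task, as in reductions from meta-learning to multitask learning [15].
- Theorem 5 uses exchangeability in the spirit of conformal prediction [16].
- The lower bound is a synchronization problem in the sense of [17].

## 2 Preliminaries

**Networked MARL.** The agents $1,\dots,n$ form a known graph of maximum degree $\Delta$. Let $\mathcal N_i^r$ be the ball of radius $r$ around $i$. Write $\mathcal N_i=\mathcal N_i^1$, $\mathcal N^r(C)=\bigcup_{i\in C}\mathcal N_i^r$ and $f(r)=\max_i|\mathcal N_i^r|\le(\Delta+1)^r$. Each agent has at most $S$ states and at most $A$ actions, where $A\ge2$.

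A domain is a vector $\omega=(\omega_i)$ of latent factors. Given $\omega$, the initial states are independent with laws $\rho_i(\cdot\mid\omega_i)$, and

$$
\Pr\big(s(t+1)\mid s(t),a(t)\big)=\prod_{i=1}^n P_i\big(s_i(t+1)\mid s_{\mathcal N_i}(t),a_i(t),\omega_i\big).
$$

Any causal mask in the sense of [1] can be absorbed into $P_i$. The rewards $r_i(s_i,a_i)\in[0,1]$ are known. A *trajectory* is a run of $H$ steps from a fresh initial state. Returns are

$$
J_i(\pi,\omega)=(1-\gamma)\,\mathbb E\sum_{t<H}\gamma^t r_i(s_i(t),a_i(t)),\qquad J=\frac1n\sum_iJ_i\in[0,1].
$$

The normalized infinite-horizon return differs from $J$ by at most $\gamma^H$.

**Localized policies.** Fix $\kappa\ge1$. Let $\Pi$ be the finite set of policies in which $a_i(t)$ is a function of the states of $\mathcal N_i^\kappa$ up to time $t$. Randomized localized policies are mixtures of these.

**Networked MARL under domain generalization.** The $M$ source domains and the target are drawn independently from an unknown law $\mathcal D$.

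A *probing scheme* $e$ is any rule for running $T\ge0$ trajectories in a domain, and $X$ denotes their states and actions. The scheme is *localized* if each agent's action depends only on the states seen so far in $\mathcal N_i^\kappa$ and on a random seed.

An *adaptation rule* $F$ maps $X$ to a policy in $\Pi$. It may pool data from the entire network. Its value and the Bayes-optimal value are

$$
V_e(F)=\mathbb E\,J(F(X),\omega),\qquad V_e^*=\max_FV_e(F).
$$

The maximizer may depend on $\mathcal D$ and on the mechanisms. Thus $V_e^*$ bounds every method that probes with $e$ and then deploys a localized policy, including GSAC with unlimited training.

**Constants.** Fix an accuracy $\varepsilon\in(0,1)$ and set

$$
R=\kappa H,\qquad \Lambda=A^{Hf(R)},\qquad \delta=\frac{\varepsilon^3}{2\Lambda^2f(2R)},\qquad L=\Big\lceil\frac{\varepsilon n}{f(2R)}\Big\rceil,
$$

$$
R'=\kappa H(T+1),\qquad w=(T+1)H\log(SA).
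$$

Apart from $L$, these quantities and $1/\delta$ are bounded independently of $n$.

## 3 Validating an inaccurate model

After probing, the learner runs one *validation trajectory* $Z$ with independent uniform actions. Call $Y=(X,Z)$ the *record* of the domain, and let $\mu$ be its law when $\omega\sim\mathcal D$. Each agent's part of the record takes at most $e^w$ values.

The *window* $Z_i$ consists of the following coordinates of $Z$, for $t<H$:

- the states $s_j(t)$ with $\operatorname{dist}(i,j)\le\kappa(H-t)$;
- the actions $a_j(t)$ with $\operatorname{dist}(i,j)\le\kappa(H-1-t)$.

Writing $\mathcal A_j$ for agent $j$'s action set, define

$$
g_i(\pi,Z_i)=\Big[\prod_{a_j(t)\text{ in }Z_i}|\mathcal A_j|\,\mathbf 1\{a_j(t)\text{ agrees with }\pi\}\Big](1-\gamma)\sum_{t<H}\gamma^tr_i(s_i(t),a_i(t)).
$$

**Lemma 1 (Local evaluation).** For every $\pi\in\Pi$, we have $0\le g_i\le\Lambda$ and $\mathbb E[g_i(\pi,Z_i)\mid\omega]=J_i(\pi,\omega)$. Given $\omega$, the window $Z_i$ is independent of the pair $\big(X,(Z_j)_{\operatorname{dist}(i,j)>2R}\big)$.

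One trajectory therefore contains $\Omega(n)$ conditionally independent tests. Algorithm 1 uses some of them to correct a model.

> **Algorithm 1 (Validated adaptation).**
> **Input:** a law $Q$ on records, and the target record $(X,Z)$.
>
> 1. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$, and draw independent uniform agents $I_1,\dots,I_\ell$.
> 2. Let $U$ be the set of agents at distance more than $2R$ from all of them.
> 3. For each $i$, let $Q_i$ be the law of $Z_i$ under $Q$, given $X,Z_{I_1},\dots,Z_{I_\ell}$.
> 4. Deploy $\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i\in U}\mathbb E_{Q_i}\,g_i(\pi,\cdot)$.

**Theorem 1 (Adaptation under misspecification).** For every $\mathcal D$, $e$ and $Q$,

$$
\mathbb E\,J(\hat\pi,\omega)\ \ge\ V_e^*-\varepsilon-\varepsilon\sqrt{\frac{\mathrm{KL}(\mu\,\|\,Q)}{\delta n}}.
$$

Removing a fixed set of at most $\beta n$ agents from $U$ costs at most $\beta$ more.

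A total variation argument would require $\mathrm{KL}(\mu\|Q)\lesssim\varepsilon^2$. Theorem 1 tolerates an error proportional to $n$. Both proofs are in Appendix A.

## 4 Generalization from constantly many source domains

### 4.1 Roadmap

A model with a constant number of parameters per agent has $O(n)$ bits to learn. After $M$ source domains, its error on a new domain is $O(n/M)$. By Theorem 1, constant $M$ is then enough.

We first give a version of this argument that needs no model. We then obtain Bayes optimality, and finally decentralization. Proofs are in Appendix B.

### 4.2 Arbitrary domain distributions

**Theorem 2 (Distribution-free generalization).** Fix a probing scheme $e$ and a finite class $\mathcal R$ of adaptation rules. Suppose

$$
M\ge\frac{\log|\mathcal R|}{\delta n}.
$$

There is a learner that runs $T+1$ trajectories in each source domain and in the target, and that achieves, for every $\mathcal D$ and all mechanisms,

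$$
\mathbb E\,J(\hat\pi,\omega)\ge\max_{F\in\mathcal R}V_e(F)-2\varepsilon.
$$

The required number of source domains is thus governed by the description length *per agent*. This holds even if every parameter of a rule affects every agent.

### 4.3 Bayes-optimal adaptation

**Definition 1 (Locally generated domains).** There are hidden causes $u_0,u_1,\dots,u_n$, each taking $q$ values, with joint law proportional to

$$
\exp\sum_{i=1}^n\psi_i(u_0,u_{\mathcal N_i}),\qquad|\psi_i|\le\Psi.
$$

The domain factors are $\omega_i=(u_0,u_{\mathcal N_i})$. The learner knows $q$ and $\Psi$. The tables $\psi_i,\rho_i,P_i$ are unknown and may differ between agents.

This model allows a network-wide factor, confounders shared by neighbors, and long-range dependence. The causes are never observed and need not be identifiable. Each agent has at most $d=3A(qS)^{\Delta+2}$ table entries.

**Theorem 3 (Main theorem).** Let the domains be locally generated, and fix any probing scheme $e$. Suppose

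$$
M\ \ge\ \frac{2d}{\delta}\log\Big(1+\frac{2\Psi+S}{\nu}\Big),\qquad\text{where }\ \nu=\frac{\delta}{4+2(T+1)H}.
$$

There is a learner that runs $T+1$ trajectories in each source domain and in the target, and that achieves

$$
\mathbb E\,J(\hat\pi,\omega)\ge V_e^*-2\varepsilon.
$$

The bound on $M$ is independent of $n$ and logarithmic in $T$. The overhead in the target is one trajectory, however small $\varepsilon$ is.

**Corollary 1 (Sparse mechanism shift).** In Theorem 3, let $e$ be localized. Suppose that, in the target only, an adversary who sees $\omega$ replaces $\rho_i$ and $P_i$ at up to $\beta n$ agents. Put $b=\beta f(R')$, and assume

$$
0<b\le\tfrac12,\qquad b\,(2+w+\log(1/b))\le\delta.
$$

Then a learner with the same budgets comes within $3\varepsilon$ of the Bayes-optimal value *for the shifted distribution*.

### 4.4 Decentralized learning in linear time

Let the factors take finitely many values, and partition the agents into blocks of size at most $k$. Let $\beta$ be the fraction of agents within distance $2R'$ of another block. Measure the dependence between blocks by

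$$
c=\frac1n\,\mathrm{KL}\Big(\mathcal D\,\Big\|\,\bigotimes_B\mathcal D_B\Big),
$$

where $\mathcal D_B$ is the law of $\omega_B$.

**Theorem 4 (Decentralized adaptation).** Suppose $c+\beta w\le\delta$. There is a model-free learner that achieves

$$
\mathbb E\,J(\hat\pi,\omega)\ \ge\ \max_{e\text{ localized}}V_e^*-5\varepsilon.
$$

It uses $O(1)$ source domains with $T+2$ trajectories each, $T+1$ target trajectories, and $O(n)$ computation. The hidden constants depend only on $k,\Delta,S,A,\kappa,H,T,\varepsilon$. Blocks exchange nothing beyond the $\kappa$-hop states read by their policies.

**Proposition 1.**

1. For locally generated domains on a connected graph, $c\le\beta\,((\Delta+1)\log q+2\Psi)$.
2. Let $\omega$ be a stationary finite-valued random field on an integer lattice, restricted to a cube tiled by cubic blocks. Then $c\to0$ as the block side grows, uniformly in $n$.

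On grids and bounded-degree planar graphs, $\beta$ can be made arbitrarily small with $k$ independent of $n$. For planar graphs this follows from the separator theorem [18]. On these networks, one extra trajectory also removes the need for network-wide inference.

## 5 Competing with all centralized procedures

Let $V^*_{\rm all}$ be the best expected deployment return of a procedure that knows $\mathcal D$ and has $T$ probing trajectories. The procedure may choose every action, during both probing and deployment, from the entire global history.

We compete with this benchmark in a more informative setting.

**Assumption 1.** The factors are $\omega_i=u_{\mathcal N_i}$. The causes $u_j$ are independent, with unknown laws $p_j$ on a finite set, and $p_j(u)\ge\sigma>0$ for all $j,u$. The mechanisms are known, and the causes are observed in the source domains.

To *inspect* agent $j$ is to observe $u_j$ in the target.

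**Theorem 5 (Unrestricted benchmark).** Under Assumption 1, let

$$
M=2\Big\lceil\frac{9f(H+1)^2}{\sigma^2\varepsilon^3}\Big\rceil.
$$

There is a centralized learner that uses $T$ target trajectories, inspects at most $2\varepsilon n$ agents in expectation, and has expected return at least $V^*_{\rm all}-2\varepsilon$.

For fixed $\gamma,\Delta,\sigma$ and $H=\lceil\log_\gamma\varepsilon\rceil$, this $M$ is polynomial in $1/\varepsilon$ and independent of both $n$ and $T$.

An optimal centralized procedure can be extremely sensitive to errors in its prior. The learner therefore simulates a slightly modified network whose causes follow the *estimated* prior exactly, although the true prior remains unknown. The proof is in Appendix C.

## 6 The extra information is necessary

**Theorem 6 (Lower bound).** Let the graph be connected, with $n\ge36$, $H\ge3$ and $T=1$. There are known mechanisms, a localized probing scheme $e$, and $2^n$ domain distributions with the following properties.

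1. Each agent has three actions and at most $4+2\cdot3^\Delta$ states.
2. Each distribution satisfies Definition 1 with $q=4$ and $\Psi=\log8$, and Assumption 1 with $\sigma=1/8$.
3. Consider any learner with $M\le10^{-4}n$ source domains, one target trajectory and no inspections. For at least one of the distributions, its expected return is at most
$$V_e^*-0.09\,(\gamma-\gamma^H).$$

Part 3 holds even if the learner observes the source causes and uses arbitrary centralized probing and deployment.

Conversely, $O(n\log n)$ source domains suffice in the setting of Theorem 3 with no validation in the target. Both claims are proved in Appendix D. One trajectory therefore changes the worst-case number of source domains from $\tilde\Theta(n)$ to $O(1)$.

## 7 Conclusions and future work

Near-optimal few-shot adaptation on a network can be learned from a number of source domains that does not grow with the network. The learner needs slightly more information about the target than the benchmark has, and one trajectory is enough.

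Two questions remain open. The first is whether the exponential factor $\Lambda$ can be reduced while keeping a single extra trajectory. The second is whether that trajectory suffices against $V^*_{\rm all}$. We reach that benchmark only with inspections and Assumption 1.

## References

[1] H. Liang, S. Shi, Y. Zhang, B. Huang, Y. Du. Causality meets locality: Provably generalizable and scalable policy learning for networked systems. NeurIPS 2025. arXiv:2510.21427.

[2] G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

[3] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.

[4] S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966.

[5] D. Wang, P. Dai, W. Yu, W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554.

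[6] B. Huang, F. Feng, C. Lu, S. Magliacane, K. Zhang. AdaRL: What, where, and how to adapt in transfer reinforcement learning. ICLR 2022.

[7] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS 2021.

[8] A. Tamar, D. Soudry, E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. AAAI 2022.

[9] Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks: A density estimation approach. NeurIPS 2022.

[10] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[11] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[12] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 2021.

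[13] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[14] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT 2024.

[16] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[17] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 2018.

[18] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 1980.

## Appendix A. Missing proofs in Section 3

### A.1 Proof of Lemma 1

Since $\kappa\ge1$, a window containing $s_j(t+1)$ also contains $s_{\mathcal N_j}(t)$ and $a_j(t)$. A window containing $a_j(t)$ also contains every state that a policy in $\Pi$ can use to choose it.

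Hence the law of $Z_i$ given $\omega$ is the product of the initial, transition and action factors of its own coordinates. This is true both under $\pi$ and under uniform actions. Only the action factors differ, and their ratio is the bracket in $g_i$. This proves unbiasedness. The window contains at most $Hf(R)$ actions, so $g_i\le\Lambda$.

Generate $Z$ using one independent seed per agent, with seeds independent of $(\omega,X)$. Then $Z_i$ is a function of $\omega$ and the seeds in $\mathcal N_i^R$. This ball is disjoint from $\mathcal N_j^R$ whenever $\operatorname{dist}(i,j)>2R$, which gives the independence. ∎

### A.2 Proof of Theorem 1

Assume that $\mathrm{KL}(\mu\|Q)$ is finite, so the laws $Q_i$ are almost surely defined. Let $\mathcal F$ be generated by $\ell$, the agents $I_1,\dots,I_\ell$, their windows, and $X$. Let $\mu_i$ be the true law of $Z_i$ given $\mathcal F$.

**Step 1: the local predictions are accurate.** Fix agents $i_1,\dots,i_L$. Data processing and the chain rule give

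$$
\sum_{h=0}^{L-1}\mathbb E\,\mathrm{KL}\Big(\mu(Z_{i_{h+1}}\mid X,Z_{i_1},\dots,Z_{i_h})\,\Big\|\,Q(Z_{i_{h+1}}\mid X,Z_{i_1},\dots,Z_{i_h})\Big)\le\mathrm{KL}(\mu\|Q).
$$

Average over independent uniform $i_1,\dots,i_L$ and divide by $L$. This yields

$$
\mathbb E\,\frac1n\sum_i\mathrm{KL}(\mu_i\|Q_i)\le\frac{\mathrm{KL}(\mu\|Q)}L.
$$

By the inequalities of Pinsker and Jensen,

$$
\mathbb E\,\frac1n\sum_i\mathrm{TV}(\mu_i,Q_i)\le\sqrt{\frac{\mathrm{KL}(\mu\|Q)}{2L}}.\tag{1}
$$

**Step 2: the predictions determine deployment returns.** For $i\in U$ and $\pi\in\Pi$, Lemma 1 gives

$$
\mathbb E_{\mu_i}g_i(\pi,\cdot)=\mathbb E\big[\mathbb E[g_i(\pi,Z_i)\mid\omega,\mathcal F]\,\big|\,\mathcal F\big]=\mathbb E[J_i(\pi,\omega)\mid\mathcal F].
$$

Replacing $\mu_i$ by $Q_i$ changes the left side by at most $\Lambda\,\mathrm{TV}(\mu_i,Q_i)$, simultaneously for all $\pi$.

**Step 3: comparison with the optimum.** Let $\pi^*$ be the output of an optimal adaptation rule on $X$. Both $\pi^*$ and $\hat\pi$ are $\mathcal F$-measurable. By Step 2 and the maximality of $\hat\pi$,

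$$
\mathbb E[J(\pi^*,\omega)-J(\hat\pi,\omega)\mid\mathcal F]\le\frac{n-|U|}n+\frac{2\Lambda}n\sum_i\mathrm{TV}(\mu_i,Q_i).\tag{2}
$$

We have $n-|U|\le(L-1)f(2R)\le\varepsilon n$. By (1) and $L\ge\varepsilon n/f(2R)$, the last term of (2) has expectation at most

$$
\Lambda\sqrt{\frac{2f(2R)\,\mathrm{KL}(\mu\|Q)}{\varepsilon n}}=\varepsilon\sqrt{\frac{\mathrm{KL}(\mu\|Q)}{\delta n}}.
$$

Removing $\beta n$ further agents from $U$ adds at most $\beta$ to the first term of (2). ∎

## Appendix B. Missing proofs in Section 4

### B.1 Proof of Theorem 2

We use the following guarantee for exponential weights [14, Theorem 2.2]. Suppose each $F\in\mathcal R$ receives a score in $[0,\Lambda]$ in each of $K$ rounds. In each round, draw $F$ with probability proportional to $\exp(\lambda\cdot\text{its past total})$, where $\lambda=\Lambda^{-1}\sqrt{8\log|\mathcal R|/K}$. For every score sequence, the expected average score is within $\Lambda\sqrt{\log|\mathcal R|/(2K)}$ of that of the best rule.

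Consider a run on $M+1$ independent domains with $L$ rounds per domain. In each round, draw a uniform agent $I$. If $I$ is at distance more than $2R$ from all agents drawn earlier in that domain, give each rule $F$ the score $g_I(F(X),Z_I)$. Otherwise give every rule score zero.

Let $U$ be the set of agents eligible in a given round, so $|U|\ge(1-\varepsilon)n$. The current weights depend only on earlier domains, on $X$, and on windows already used. By Lemma 1, the expected score is

$$
\mathbb E\,\frac1n\sum_{i\in U}J_i(F(X),\omega).
$$

This holds both for a fixed rule and for the sampled rule. For a fixed rule, it is at least $V_e(F)-\varepsilon$. For the sampled rule, it is at most $\mathbb EJ(F(X),\omega)$.

The learner picks one of the $(M+1)L$ rounds uniformly. It uses source domains for the earlier domains and the target for the current one. It runs the process up to that round and deploys $F(X)$ for the sampled $F$. The domains are i.i.d., so this has the same law as the run above. Hence

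$$
\mathbb EJ(\hat\pi,\omega)\ge\max_{F\in\mathcal R}V_e(F)-\varepsilon-\Lambda\sqrt{\frac{\log|\mathcal R|}{2(M+1)L}}.
$$

The assumption on $M$ makes the last term at most $\varepsilon/2$. ∎

### B.2 Proof of Theorem 3

**Step 1: a cover of size $e^{O(n)}$.** Round each potential toward zero to a multiple of $\nu$. Including the normalizing constant, this changes the probability of each configuration of causes by a factor of at most $e^{2\nu n}$.

Replace each probability vector $p$ in the tables $\rho_i$ and $P_i$ by

$$
\tilde p(s)\ \propto\ \lfloor Sp(s)/\nu\rfloor+1.
$$

The normalizer is at most $S/\nu+S$, so $p\le(1+\nu)\tilde p$.

Let $\Theta$ be the set of all rounded models, and let $Q_\theta$ be the record law of $\theta\in\Theta$. Counting table entries gives

$$
\log|\Theta|\le nd\log\big(1+(2\Psi+S)/\nu\big).
$$

A record has $n(T+1)H$ state coordinates, and its action probabilities do not depend on the model. If $\theta$ is the rounded true model, summing over the causes therefore gives

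$$
\mu\le e^{\nu n(2+(T+1)H)}\,Q_\theta=e^{\delta n/2}\,Q_\theta.
$$

In particular, $\mathrm{KL}(\mu\|Q_\theta)\le\delta n/2$.

**Step 2: learning the model.** Put a uniform prior on $\Theta$. Let $Q^{(m)}$ be the posterior predictive law after $m$ source records. By the chain rule,

$$
\sum_{m=0}^M\mathbb E\,\mathrm{KL}(\mu\|Q^{(m)})
=\mathrm{KL}\Big(\mu^{\otimes(M+1)}\,\Big\|\,\frac1{|\Theta|}\sum_{\theta'}Q_{\theta'}^{\otimes(M+1)}\Big)
\le\log|\Theta|+(M+1)\frac{\delta n}2.
$$

Let $Q$ be the average of $Q^{(0)},\dots,Q^{(M)}$. Convexity and the assumption on $M$ give $\mathbb E\,\mathrm{KL}(\mu\|Q)\le\delta n$.

**Step 3: adaptation.** The model $Q$ is independent of the target. Run Algorithm 1 with it, and apply Theorem 1 and Jensen's inequality. ∎

### B.3 Proof of Corollary 1

Run the original and shifted domains with the same seeds, obtaining records $Y\sim\mu$ and $Y'\sim\mu'$. Differences spread by at most $\kappa$ hops per step, so the records differ at no more than $bn$ agents.

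Let $\mathsf K$ be the kernel that replaces each agent's record by a uniform one, independently with probability $b$. Then

$$
-\log\mathsf K(Y'\mid Y)\le n\log\frac1{1-b}+bn\Big(w+\log\frac1b\Big)\le\delta n.
$$

Compare the joint law of $(Y,Y')$ with $Q(y)\mathsf K(y'\mid y)$. Data processing and the chain rule give

$$
\mathrm{KL}(\mu'\|Q\mathsf K)\le\mathrm{KL}(\mu\|Q)+\mathbb E[-\log\mathsf K(Y'\mid Y)].
$$

For the model $Q$ of Section B.2, the right side has expectation at most $2\delta n$. Apply Theorem 1 to the shifted distribution with the model $Q\mathsf K$. The gap is at most $(1+\sqrt2)\varepsilon\le3\varepsilon$. ∎

### B.4 Proof of Theorem 4

The hypothesis implies $\beta\le\varepsilon$. Define the interior of a block $B$ by $B^\circ=\{i:\mathcal N_i^{R'}\subseteq B\}$.

A *plan* for $B$ has two parts:

- deterministic localized probing rules for the agents in $B$;
- a map from the interior record $Y_{B^\circ}$ to deployment rules for the agents in $B$.

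Its score is $v_B=\mathbb E\sum_{i\in B^\circ}J_i$. Every variable that can influence $Y_{B^\circ}$ or these rewards lies in $B$. The score therefore does not depend on the other blocks' plans.

**Step 1: good plans exist.** Fix an optimal localized scheme $e$. By conditioning on its seed, we may take it to be deterministic.

Define $Q$ by making the interior records independent across blocks, each with its true law. Make all remaining agents' records independent and uniform. Writing $\operatorname{Ent}$ for entropy,

$$
\mathrm{KL}(\mu\|Q)\le\sum_B\operatorname{Ent}(Y_{B^\circ})-\operatorname{Ent}\big((Y_{B^\circ})_B\big)+\beta nw\le cn+\beta nw\le\delta n.
$$

The second inequality is data processing, since the records $Y_{B^\circ}$ are generated from the factors $\omega_B$ by independent channels.

Apply Theorem 1, removing every agent whose $R$-ball is not contained in an interior. At most $\beta n$ agents are removed. For a remaining agent $i\in B$, the law $Q_i$ depends on the record only through $Y_{B^\circ}$. The function $g_i$ involves only policies of agents in $B$. Thus the maximization in Algorithm 1 separates over blocks.

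Fixing the best realization of $(\ell,I_1,\dots,I_\ell)$ gives one plan per block. The scores omit the rewards of at most $\beta n$ agents, so

$$
\frac1n\sum_Bv_B\ge V_e^*-2\varepsilon-2\beta.
$$

**Step 2: good plans can be learned.** Run $T+2$ trajectories with uniform actions in each source domain. To evaluate a plan, treat them as $T$ probes, one validation and one deployment.

Multiply the interior reward in the last trajectory by the importance weights of the probing and deployment actions that can influence $B^\circ$. As in Lemma 1, these actions, together with the states that can influence $B^\circ$, are closed under taking parents. The result is an unbiased estimate of $v_B$. It uses only data from $B$ and lies in $[0,C]$, where $C=kA^{kH(T+1)}$.

Each block has at most $\Gamma$ plans, where $\Gamma$ does not depend on $n$. Averaging over $M$ sources gives

$$
\mathbb E\max_{\text{plans}}|\hat v_B-v_B|\le\Gamma C/\sqrt M.
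$$

Each block chooses its empirically best plan by enumeration. There are at most $n$ blocks, so $M=\lceil(2\Gamma C/\varepsilon)^2\rceil$ makes the loss at most $\varepsilon$ per agent. The work per block is constant, and the total gap is at most $3\varepsilon+2\beta\le5\varepsilon$. ∎

### B.5 Proof of Proposition 1

We have $cn=\sum_B\operatorname{Ent}(\omega_B)-\operatorname{Ent}(\omega)$.

*Part 1.* With one block, $c=0$. Otherwise, connectivity implies that there are at most $\beta n$ blocks. Also,

$$
\operatorname{Ent}(\omega_B)\le\operatorname{Ent}(u_B\mid u_0)+\big(1+|\mathcal N^1(B)\setminus B|\big)\log q,\qquad\sum_B|\mathcal N^1(B)\setminus B|\le\Delta\beta n.
$$

Since $\operatorname{Ent}(\omega)\ge\operatorname{Ent}(u_{1:n}\mid u_0)$, it remains to bound

$$
\sum_B\operatorname{Ent}(u_B\mid u_0)-\operatorname{Ent}(u_{1:n}\mid u_0).
$$

This is at most the expected divergence of the law of $u_{1:n}$ given $u_0$ from any product law over blocks. Deleting the at most $\beta n$ potentials that cross blocks gives such a law, with density ratio at most $e^{2\Psi\beta n}$. Adding the bounds proves the claim.

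*Part 2.* Let $h_m$ be the entropy per site of a cube of side $m$. By stationarity and subadditivity, $h_m$ converges to $\inf_{m'}h_{m'}$. For blocks of side $m$, we have $c\le h_m-\inf_{m'}h_{m'}$. ∎

## Appendix C. Missing proofs in Section 5

Write $\bar f=f(H+1)$.

**Lemma 2 (Exact simulation).** Let $u'$ agree with the true causes $u$ outside a set $C$. A controller that knows $u'$ on $\mathcal N^{H+1}(C)$ can run any procedure on an exact simulation of the domain $u'$, while taking the same actions in the real domain. The real and simulated returns differ by at most $\bar f|C|/n$.

*Proof.* In each trajectory, at time $t$, copy the real state of every agent outside $\mathcal N^{t+1}(C)$. Sample the other simulated states from the known mechanisms, using $u'$ and the simulated past.

A copied agent has the same factor, action and preceding neighborhood state in both systems. By induction, the new simulated states are conditionally independent and have the correct laws. Rewards agree outside $\mathcal N^H(C)$. ∎

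### C.1 Proof of Theorem 5

Split the sources into two batches of size $N=M/2$. Let $\hat p_j$ be the empirical law of $u_j$ in the first batch, and put $\hat p=\bigotimes_j\hat p_j$. Then $\mathbb E\|\hat p_j-p_j\|_2^2\le1/N$.

Let $\mathsf A$ be an optimal procedure for the prior $\hat p$ among those that first inspect at most $\varepsilon n$ agents in expectation. Denote its value under $\hat p$ by $W$. The procedure depends only on the first batch.

**Step 1: $W$ is nearly as large as $V^*_{\rm all}$.** Define

$$
\eta_j=\max_{u:\hat p_j(u)>0}\big(1-p_j(u)/\hat p_j(u)\big)_+,\qquad\bar\eta=\frac1n\sum_j\eta_j.
$$

Then $p_j=(1-\eta_j)\hat p_j+\eta_j\zeta_j$ for some law $\zeta_j$.

Consider the following procedure under the prior $\hat p$. It puts each $j$ in $C$ independently with probability $\eta_j$, and draws a new cause for it from $\zeta_j$. It inspects $\mathcal N^{H+1}(C)$. The modified causes have law $\bigotimes_jp_j$, so it can run the true optimal procedure through Lemma 2. This procedure serves only as a witness, and the learner need not know it.

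It follows that $W\ge V^*_{\rm all}-\bar f\bar\eta$ whenever $\bar f\bar\eta\le\varepsilon$. Since $\eta_j\le\|\hat p_j-p_j\|_2/\sigma$,

$$
\mathbb E(\bar f\bar\eta)^2\le\frac{\bar f^2}{\sigma^2N}\le\frac{\varepsilon^3}9.
$$

The inequalities of Jensen and Markov give

$$
\mathbb EW\ge V^*_{\rm all}-\varepsilon/3-\varepsilon/9.\tag{3}
$$

**Step 2: producing causes with law exactly $\hat p$.** Let $c_j(u)$ count the occurrences of $u$ at agent $j$ in the second batch. Put

$$
x_j(u)=\frac{c_j(u)+1}{N+1},\qquad\tau_j(u)=\Big(1-\frac{\hat p_j(u)}{x_j(u)}\Big)_+,\qquad b_j=\max_u\tau_j(u).
$$

Let $\tilde p_j$ be the empirical law of the second batch together with the target value $u_j$. Thus $\tilde p_j(u_j)=x_j(u_j)$.

Independently for each $j$, the learner does the following.

1. With probability $b_j$, it puts $j$ in $C$ and inspects it. It then knows $\tilde p_j$.
2. If $j\in C$, then with probability $\tau_j(u_j)/b_j$ it draws $u'_j$ from the law proportional to $(\hat p_j-\tilde p_j)_+$.
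3. In every other case, $u'_j=u_j$.

Condition on the first batch and on $\tilde p_j$. By exchangeability, $u_j$ has law $\tilde p_j$. It avoids being redrawn with probability $\min\{1,\hat p_j(u_j)/\tilde p_j(u_j)\}$. Hence $u'_j$ has law

$$
\min(\tilde p_j,\hat p_j)+(\hat p_j-\tilde p_j)_+=\hat p_j.
$$

Different agents use independent data and coins. Given the first batch, $u'$ therefore has law exactly $\hat p$.

**Step 3: few agents are affected.** For $x,p>0$ and $y\ge0$,

$$
(1-y/x)_+\le\frac{|y-p|+|x-p|}p.
$$

Also, $|x_j(u)-c_j(u)/N|\le1/(N+1)$. These bounds give $\mathbb Eb_j\le3/(\sigma\sqrt N)$, and so $\bar f\,\mathbb E|C|\le\varepsilon n$.

The learner inspects $\mathcal N^{H+1}(C)$ and runs $\mathsf A$ on the simulation of $u'$. It answers each inspection requested by $\mathsf A$ with $u'_j$, using at most one real inspection. The procedure $\mathsf A$ sees neither $C$ nor the second batch, so it faces exactly the prior $\hat p$.

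The expected number of inspections is at most $2\varepsilon n$. By Lemma 2 and (3), the expected real return is at least $\mathbb EW-\varepsilon\ge V^*_{\rm all}-2\varepsilon$. ∎

## Appendix D. Missing proofs in Section 6

### D.1 Proof of Theorem 6

**The construction.** Let $\alpha=3/\sqrt n\le1/2$ and $\theta\in\{\pm1\}^n$. The cause $u_i=(y_i,b_i)$ consists of two independent signs, with $\mathbb Ey_i=0$ and $\mathbb Eb_i=\alpha\theta_i$. Causes are independent across agents, and the global cause $u_0$ is unused. Each value of $u_i$ has probability at least $1/8$.

Every agent starts in a fixed state and has three actions: *measure*, or guess a sign $a\in\{\pm1\}$.

- A guess leads to the absorbing state *win* with probability $1/2+ay_i/4$. Otherwise it leads to the absorbing state *lose*.
- Measuring leads to the state *measuring*, and then to an absorbing report. The report contains $y_ib_i$, together with $y_iy_j$ for each neighbor $j$ that also measured.

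The reward is $1$ in *win* and $0$ elsewhere. Only the first action matters. A guess $a_i$ has expected return

$$
(\gamma-\gamma^H)\Big(\frac12+\frac14\mathbb E[a_iy_i]\Big),\tag{4}
$$

and measuring has return zero. Parts 1 and 2 of the theorem follow from this description.

**The informed rule.** Let $e$ make every agent measure. By connectivity, the reports determine every $y_1y_i$, and hence every $y_1b_i$. A rule that knows $\theta$ estimates $y_1$ by the sign of $\sum_i\theta_iy_1b_i$.

By Hoeffding's inequality, it errs with probability at most $e^{-n\alpha^2/2}=e^{-4.5}$. When it is correct, it knows every $y_i$. Its guesses therefore satisfy $\mathbb E[a_iy_i]\ge0.97$, for every $\theta$.

**The learner.** Draw $\theta$ uniformly and reveal all source causes. Given these, the target signs $b_j$ are independent with means

$$
m_j=\alpha\tanh\Big(\operatorname{artanh}(\alpha)\sum_{h=1}^Mb_j^{(h)}\Big).
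$$

Use $|\tanh x|\le|x|$, $\operatorname{artanh}\alpha\le1.1\alpha$ and $M\alpha^2\le9\cdot10^{-4}$. This gives

$$
\mathbb E\sum_jm_j^2\le1.21\,n\alpha^2\,(M\alpha^2+M^2\alpha^4)<0.01.
$$

Condition on the sources and on the first actions of the probing trajectory. These actions are chosen before anything about the target is observed. Group the agents into individual guessers and connected components of measuring agents. The causes and observations of different groups are independent.

For a guesser $i$, the posterior mean of $y_i$ has absolute value $1/2$.

For a measuring agent $i$ in a component $C$, the reports are equivalent to $(y_iy_j)_{j\in C}$ and $(y_ib_j)_{j\in C}$. The first vector is independent of $y_i$ and the second vector jointly. The two laws of the second vector, given $y_i=\pm1$, have Hellinger affinity $\prod_{j\in C}\sqrt{1-m_j^2}$. The expected absolute posterior mean of $y_i$ equals the total variation distance between these laws, which is at most

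$$
\Big(1-\prod_{j\in C}(1-m_j^2)\Big)^{1/2}\le\Big(\sum_jm_j^2\Big)^{1/2}.
$$

In deployment, the first action precedes any new information. Every agent therefore has

$$
\mathbb E\big|\mathbb E[y_i\mid\text{all data}]\big|\le0.5+0.1.
$$

By (4), the gap averaged over $\theta$ is at least

$$
(\gamma-\gamma^H)\,\frac{0.97-0.6}4\ \ge\ 0.09\,(\gamma-\gamma^H).
$$

Some $\theta$ attains this gap. ∎

### D.2 The matching upper bound without validation

Run Algorithm 1 with $L=1$. Then $\ell=0$, the set $U$ contains every agent, and no validation trajectory is needed in the target. By (1) and (2), the gap is at most $\Lambda\sqrt{2\,\mathrm{KL}(\mu\|Q)}$.

Repeat Steps 1 and 2 of Section B.2 with $\delta$ replaced by $\varepsilon^2/(2\Lambda^2n)$. This gives $\mathbb E\,\mathrm{KL}(\mu\|Q)\le\varepsilon^2/(2\Lambda^2)$ from $M=O(n\log n)$ source domains. The expected gap is then at most $\varepsilon$. ∎
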